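# A sharp exponent 2/3 for relaxed two-sweep modulus-based AOR iterations with scalar parameters on symmetric $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Zhang, Chen and Han introduced the NRATMMS iteration for linear complementarity problems and left its optimal parameters open. We study the method with an AOR first splitting, parameter matrices proportional to the diagonal $D$ of $A=D-L-U$, and either of the two second splittings that they use ($N_2=\Omega_4=0$, or $N_2=L$ with $2\Omega_4\le D$). On symmetric $H_+$-matrices with $\rho(D^{-1}|L+U|)\le\varrho$, the best convergence factor that holds uniformly over all problems of all orders is $1-\Theta((1-\varrho)^{2/3})$ as $\varrho\to1$. The lower bound covers every value of the remaining parameters. Its order is attained by the Jacobi splitting with $\Omega=(1-\varrho)^{2/3}D$ and $\theta=2-(1-\varrho)^{1/3}$.

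**Keywords:** linear complementarity problem; modulus-based matrix splitting; two-sweep iteration; optimal parameters; lower bound

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^\top(Az+q)=0. \tag{1.1}$$

Contact problems, option pricing and quadratic programming all lead to (1.1); see [1].

Bai [2] introduced the modulus-based matrix splitting methods for large sparse instances. Two-sweep and relaxed versions followed [3–5], and recent developments can be found in [6, 7]. Wu and Li [8] gave a variant that iterates on $z$ itself. Yu, Zhang, Chen and Han [9] added to this variant a second splitting, a second sweep and a relaxation parameter.

**Algorithm 1.1.** ([9]) (**The NRATMMS method**) *Take splittings $A=M_1-N_1=M_2-N_2$, nonnegative diagonal matrices $\Omega_i$ with $\Omega=\Omega_1-\Omega_2=\Omega_3-\Omega_4$, and $\theta\ge0$. Starting from $z^0,z^1$, solve for $k\ge1$*

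$$(\Omega_1+M_1)z^{k+1}=(N_1+\Omega_2)[\theta z^k+(1-\theta)z^{k-1}]+|(M_2-\Omega_3)z^k+(\Omega_4-N_2)z^{k-1}+q|-q. \tag{1.2}$$

**Remark 1.1.** Write $A=D-L-U$, with $D$ diagonal and $L,U$ strictly lower and upper triangular. In [9], the accelerated overrelaxation (AOR) splitting $M_1=(D-\beta L)/\alpha$ is combined with two second splittings.

(i) The experiments use $N_2=\Omega_4=0$, with $\alpha=\beta=1$, $\Omega=D$ and $\theta$ found by a search.

(ii) The NRATMAOR method uses $N_2=L$. The hypotheses of its convergence theorem [9, Theorem 3.2] imply $2\Omega_4\le D\le2\Omega$ and $\rho(D^{-1}|L+U|)<1/2$.

The results of [9] are sufficient conditions for convergence, and its conclusion asks for a theory of the optimal parameters. We determine how much the parameters can achieve when $A$ is a symmetric $H_+$-matrix and the $\Omega_i$ are multiples of $D$. We allow both second splittings, keep the condition $2\Omega_4\le D$ in (ii), and leave all other parameters free.

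Let $\rho(D^{-1}|L+U|)\le1-\varepsilon$. Theorem 3.4 shows that the best convergence factor valid uniformly on this class is $1-\Theta(\varepsilon^{2/3})$. It also shows that this order requires a shift $\Omega$ of order $\varepsilon^{2/3}D$, far outside the range $2\Omega\ge D$, together with $\theta\to2$. The exponent lies strictly between the exponent $1$ of projected Jacobi and the exponent $1/2$ obtained with exact solves [10] or with Nesterov's projected method [11]. We know of no earlier lower bound for this family, and of no earlier choice of parameters in it proved to have an exponent below $1$.

The closest lower bounds concern momentum methods in optimization. Goujaud, Taylor and Dieuleveut [12] showed that the heavy-ball method either is slow on a quadratic or cycles on some smooth strongly convex function. See [13] for dimension one and [14] for extrapolated gradients. We borrow this dichotomy to exclude large shifts. Those papers choose the nonlinearity to fit the cycle, whereas in (1.2) it is fixed.

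The exponent $2/3$ itself comes from an instability at small shifts, caused by the active set. It resembles the destabilization by damping known in mechanics [15]. Our convergence proof uses a multiplier of Jury–Lee and Zames–Falb type [16, 17], with the exponential weights of Lessard, Recht and Packard [18].

Section 2 fixes notation. Section 3 proves the lower bounds and the matching convergence theorem. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

For a vector $y$, put $y_+=\max\{y,0\}$ and $y_-=y_+-y$. The norm $\|\cdot\|$ is Euclidean, $\rho(\cdot)$ is the spectral radius and $e=(1,\dots,1)^\top$. The symbol $\mathbf{Tridiag}$ denotes a block tridiagonal Toeplitz matrix. For a sequence $x$ we write
$$\nabla x^k=x^k-x^{k-1},\qquad \Delta x^k=x^{k+1}-2x^k+x^{k-1}.$$

Throughout, $0<\varrho<1$ and $\varepsilon=1-\varrho$. Let $\mathcal S_\varrho$ be the set of symmetric matrices, of all orders, with positive diagonal and $\rho(D^{-1}|L+U|)\le\varrho$. These are $H_+$-matrices, and the spectrum of $D^{-1}A$ lies in $[\varepsilon,2-\varepsilon]$. In particular $A$ is positive definite, so (1.1) has a unique solution $z^*$ [1].

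**Lemma 1.** (Routh–Hurwitz, [19]) *If a real polynomial $a_4s^4+\dots+a_1s+a_0$ with $a_4>0$ has all its zeros in $\operatorname{Re}s<0$, then all $a_i$ are positive and $a_1a_2>a_0a_3$.*

**Lemma 2.** *Let $m,a>0$, $r\in\mathbb R$ and $0<g<1$. If both zeros of $ms^2+(r+a)s+a$ satisfy $|1+s|\le1-g$, then*
$$g^2\le a/m\le4,\qquad 0<r\le2a/g,\qquad 2r+a<4m.$$

*Proof.* The zeros satisfy $g\le|s_i|\le2$. Use the identities $s_1s_2=a/m$, $(1+s_1)(1+s_2)=1-r/m$ and $1+r/a=-1/s_1-1/s_2$, and the positivity of the polynomial at $s=-2$. □

## 3. The method and its optimal convergence factor

We study the following family.

**Algorithm 3.1.** *Choose $\alpha>0$, $\beta\ge0$, $\theta\ge0$, $\omega_1\ge\omega>0$, $j\in\{0,1\}$ and $0\le\omega_4\le j/2$. Run (1.2) with*
$$M_1=(D-\beta L)/\alpha,\qquad N_2=jL,\qquad \Omega=\omega D,\qquad \Omega_1=\omega_1D,\qquad \Omega_4=\omega_4D.$$

The values $j=0$ and $j=1$ give the two second splittings of Remark 1.1. Replacing $A,z,q$ by $D^{-1/2}AD^{-1/2}$, $D^{1/2}z$, $D^{-1/2}q$ preserves the iteration. We therefore assume $D=I$ from now on.

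**Definition 3.1.** A choice of parameters *has gap $g\in(0,1)$ on $\mathcal S_\varrho$* if there is a constant $\Gamma$ such that

$$\|z^k-z^*\|\le\Gamma(1-g)^k\big(\|z^0-z^*\|+\|z^1-z^*\|\big) \tag{3.1}$$

for all $A\in\mathcal S_\varrho$ and all $q,z^0,z^1,k$. The parameters may depend on $\varrho$, and $\Gamma$ may depend on $\varrho$ and on the parameters.

Put $\sigma=\theta-1$, $p=\omega_1+1/\alpha$, $b=\beta/\alpha$ and
$$P=pI-bL,\qquad C=\omega_4I-jL,\qquad R=\tfrac12[(1-\sigma)P+\sigma(A+\omega I)-C],\qquad R'=R+C.$$
Then $\Omega_1+M_1=P$ and $N_1+\Omega_2=P-A-\omega I$. Since $|y|=2y_+-y$, the iteration (1.2) becomes

$$\tfrac12P\Delta z^k+R\nabla z^k+Az^k+q=y^k_+,\qquad y^k=(A-\omega I)z^k-C\nabla z^k+q. \tag{3.2}$$

Let $B$ be a symmetric matrix with $\rho(|B|)\le\varrho$, whose diagonal need not vanish. By the *model with block $B$* we mean (3.2) with $A$ replaced by $I-B$ and $L$ by $B/2$, also in the definitions of $P$, $C$ and $R$.

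**Lemma 3.** *If the parameters have gap $g$, then $p>b\varrho/2$, and every model satisfies (3.1).*

*Proof.* Take $A=\mathbf{Tridiag}(-\varrho/2,1,-\varrho/2)$, $q=\omega e$ and $z^0=z^1=e$. Then $z^*=0$ and $z^2=e-2\omega P^{-1}e$. If $p\le b\varrho/2$, then $(P^{-1}e)_i\ge i/p$, which contradicts (3.1) for large orders.

Now let $A_n=\mathbf{Tridiag}(-B/2,I,-B/2)\in\mathcal S_\varrho$ have $n$ block rows, and let $\iota x$ consist of $n$ copies of $x$. Since $\|L_n\|\le\varrho/2$, the matrices $A_n,P_n,C_n,R_n,P_n^{-1}$ are bounded independently of $n$. If $T_n$ is one of the first four and $T$ is its counterpart in the model, then $T_n\iota x-\iota Tx$ vanishes outside the two end blocks and has norm $O(1)$.

Given a model problem with vector $q$ and solution $z^*$, put
$$q_n=\iota((I-B)z^*+q)-A_n\iota z^*=\iota q+O(1).$$
The solution of LCP$(A_n,q_n)$ is $\iota z^*$. Start from $\iota z^0,\iota z^1$. As $y\mapsto y_+$ is Lipschitz, induction shows that for fixed $k$ the $k$th iterate is $\iota z^k+O(1)$. Divide (3.1) by $\sqrt n$ and let $n\to\infty$. □

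The linear pieces of (3.2) are described by
$$F(s)=\tfrac12Ps^2+(R+A)s+A,\qquad G(s)=\tfrac12Ps^2+(R'+\omega I)s+\omega I.$$
For an index set $\mathcal A$, let $\Psi_{\mathcal A}(s)$ be the determinant of the matrix that takes its rows in $\mathcal A$ from $G(s)$ and its other rows from $F(s)$.

**Lemma 4.** *Let the parameters have gap $g$. For every matrix in $\mathcal S_\varrho$, every model and every $\mathcal A$, the zeros of $\Psi_{\mathcal A}$ satisfy $|1+s|\le1-g$.*

*Proof.* Choose $q$ so that $Az^*+q$ is the indicator vector of $\mathcal A$ and $z^*$ is that of its complement. Then $y^*=Az^*+q-\omega z^*$ is positive on $\mathcal A$ and negative elsewhere. By (3.1), all $y^k$ keep this sign pattern when $z^0,z^1$ are close enough to $z^*$. The errors then obey a linear recurrence with characteristic polynomial $\Psi_{\mathcal A}(\lambda-1)$. Hence every solution of that recurrence is $O((1-g)^k)$. □

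For the model with scalar block $\mu\in[-\varrho,\varrho]$, write $F_\mu,G_\mu$ for $F,G$. In this model $P/2$, $C$, $R$ and $R'$ are the numbers

$$m_\mu=\frac p2-\frac{b\mu}4,\quad c_\mu=\omega_4-\frac{j\mu}2,\quad r_\mu=(1-\sigma)m_\mu+\frac{\sigma(1-\mu+\omega)-c_\mu}2,\quad r'_\mu=r_\mu+c_\mu. \tag{3.3}$$

Note that $c_0\ge0$ and $c_\varrho\le\varepsilon/2$. If the parameters have gap $g$, then $m_\mu>0$ by Lemma 3, and Lemmas 2 and 4 give

$$p\ge\frac12,\qquad 0<r_\varrho\le\frac{2\varepsilon}g,\qquad 0<r'_\varrho\le\frac{2\omega}g,\qquad 0<r_0\le r_0'\le\frac{2\omega}g. \tag{3.4}$$

We first show that, for small shifts, any gain in order forces the parameters into one regime.

**Lemma 5.** *Consider a sequence of values of $\varrho$ and of parameter choices with gaps $g$, such that $\varepsilon\to0$, $\omega\to0$ and $g/\min\{\varepsilon,\omega\}\to\infty$. Then eventually $j=0$ and $m_\varrho\ge p/5$. Moreover, $\theta\to2$ and $r_0\to1/2$.*

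*Proof.* By (3.4), $0<r'_\varrho\le2\min\{\varepsilon,\omega\}/g+\varepsilon/2\to0$. Consider
$$A=\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix}\in\mathcal S_\varrho,\qquad\text{for which}\qquad R'=\begin{pmatrix}r_0'&-u\\-l&r_0'\end{pmatrix},$$
where

$$u=\frac{\varrho\sigma}2,\qquad l=u+\frac\varrho2\,[\,j-(\sigma-1)b\,],\qquad u+l=2(r_0'-r'_\varrho). \tag{3.5}$$

Direct calculation gives
$$\Psi_{\{2\}}=F_0G_0-[(u+\varrho)s+\varrho]\Big[\frac{b\varrho}2s^2+ls\Big],\qquad \Psi_{\{1\}}=F_0G_0-\varrho us+O(s^2).$$
By Lemmas 1 and 4, both quartics have positive coefficients. The coefficients of $s$, and the coefficient of $s^2$ in $\Psi_{\{2\}}$, yield

$$\varrho\max\{u,l\}<r_0'+\omega(r_0+2), \tag{3.6}$$

$$\tfrac12b\varrho^2<\tfrac12p(1+\omega)+(r_0+1)(r_0'+\omega)-(u+\varrho)l. \tag{3.7}$$

By (3.6) and the last identity in (3.5), both $u$ and $l$ equal $r_0'+o(1+r_0')$.

Suppose that $r_0'\to\infty$ along a subsequence. Then $\sigma\to\infty$ and $l/u\to1$, so $b\to0$ by (3.5). Thus $m_\varrho\ge1/4-o(1)$, and (3.3) gives $r'_\varrho\to-\infty$, a contradiction. Hence $r_0'$ and $\sigma$ are bounded, and $u$ and $l$ equal $r_0'+o(1)$.

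Since $r_0\le r_0'$ and $p\ge1/2$, inequality (3.7) now gives $b\le(1+o(1))p$. Eventually $b\le6p/5$, and then $m_\varrho\ge p/5$ and $b\le6m_\varrho$. By (3.3),

$$(\sigma-1)m_\varrho=c_\varrho/2+o(1). \tag{3.8}$$

As $c_\varrho\le\varepsilon/2$, we obtain $\limsup(\sigma-1)b\le0$. But $l-u\to0$ means that $j-(\sigma-1)b\to0$. So eventually $j=0$, and then $C=0$. Finally (3.8) gives $\sigma\to1$, and $r_0=r_0'=u+o(1)\to1/2$. □

**Theorem 3.1.** *There are absolute constants $K_1,\eta_0>0$ with the following property. If $\varepsilon,\omega\le\eta_0$ and Algorithm 3.1 has gap $g$ on $\mathcal S_\varrho$, then*
$$g\le K_1\min\{\omega,\ \varepsilon/\sqrt\omega\}.$$

*Proof.* Otherwise there is a sequence with $\varepsilon,\omega\to0$ and $g/\min\{\omega,\varepsilon/\sqrt\omega\}\to\infty$. Lemma 5 applies to it. Thus eventually $C=0$, and (3.4) gives $g\le5\omega$. It follows that $\varepsilon/\sqrt\omega=o(g)$. With $t=\sqrt\omega$, we deduce
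$$\varepsilon=o(t^3),\qquad r_\varrho\le2\varepsilon/g=o(t).$$
The four scalar polynomials, whose coefficients are all positive, therefore have the form
$$F_\varrho=m_\varrho s^2+o(t)s+o(t^3),\qquad G_\varrho=m_\varrho s^2+o(t)s+t^2,$$
$$F_0=\tfrac p2s^2+(\tfrac32+o(1))s+1,\qquad G_0=\tfrac p2s^2+(\tfrac12+o(1))s+t^2,$$
where $p/5\le m_\varrho\le p/2$ and $p\ge1/2$.

Take the model with block $B=\varrho vv^\top$, where $v=(\sqrt{1-t},\sqrt t)^\top$, and let $w=(-\sqrt t,\sqrt{1-t})^\top$. Then $F=F_\varrho vv^\top+F_0ww^\top$, and likewise for $G$. Expanding the first row of $F$ and the second row of $G$ in the basis $v,w$ gives
$$\Psi_{\{2\}}=(1-t)F_\varrho G_0+tG_\varrho F_0=\sum_{i=0}^4a_is^i.$$
For all late terms of the sequence,
$$a_0\ge t^3,\qquad a_1=o(t^2),\qquad a_2=O(pt),\qquad a_3\ge(1-t)m_\varrho r_0\ge p/20.$$
Hence $a_1a_2=o(a_0a_3)$, which contradicts Lemmas 1 and 4. □

For the remaining shifts we show that fast linear pieces force a periodic orbit. The next lemma constructs the orbit in the absence of damping.

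**Lemma 6.** *There is an absolute constant $K_0\ge1$ such that, for every $h\in(0,2]$, there are $N$ and an $N$-periodic real sequence $Y$ taking both signs for which $\Delta Y+h^2Y_+$ is constant and*
$$\min_k|Y_k|\ge\frac1{K_0},\qquad \|\nabla Y\|_\infty\le K_0,\qquad \|Y\|_\infty\le\frac{K_0}h,\qquad \|\mathcal H^{-1}\|_\infty\le\frac{K_0}{h^3}.$$
*Here $\mathcal H=\Delta+h^2\chi$ acts on $N$-periodic sequences, and $\chi$ is the indicator of $\{Y>0\}$.*

*Proof.* A period will consist of $J$ positive terms followed by $\ell$ negative terms, so $N=J+\ell$. Given $Y_1=Y_J\in(0,1)$, put
$$Y_{J+i}=Y_J-i(\ell+1-i)/\ell,\qquad1\le i\le\ell.$$
These terms are at most $Y_J-1$ and satisfy $\Delta Y=2/\ell$. It remains to solve $\Delta Y+h^2Y=2/\ell$ for $1\le k\le J$, with $Y_0=Y_{J+1}=Y_J-1$.

*Case I: $h^2\le5/4$.* Write $h=2\sin\phi$ with $0<\phi<35^\circ$, and put $t=2\tan\phi\in[h,2h]$. Choose $J$ with $\psi=J\phi\in[91^\circ,126^\circ]$. Then $\xi=-\cot\psi\in[1/60,3/4]$ and $\sin\psi\ge4/5$. Put $\ell_0=2t/(h^2\xi)$, choose the integer $\ell$ with $1/2\le\ell-\ell_0<3/2$, and set
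$$Y_k=\frac2{\ell h^2}+\frac{\cos((2k-J-1)\phi)}{h\sin\psi},\qquad0\le k\le J+1.$$
This solves the equation, is symmetric about $k=(J+1)/2$, and has $Y_{J+1}=Y_J-1$. Moreover,
$$Y_J-\frac12=\frac{Y_J+Y_{J+1}}2=\frac2{\ell h^2}-\frac\xi t=-\frac{\xi(\ell-\ell_0)}{t\ell}.$$
The last number has modulus at most $3\xi/(2t\ell_0)\le3\xi^2/4\le27/64$. Since $Y_k\ge Y_J$ for $1\le k\le J$, the signs are as required and $|Y_k|\ge5/64$ for all $k$. Also $N=O(1/h)$ and $\|\nabla Y\|_\infty\le5/4$, so $\|Y\|_\infty=O(1/h)$.

Suppose that $\mathcal H\zeta=f$, and put $W_k=(t(\zeta_k+\zeta_{k+1})/2,\ \zeta_{k+1}-\zeta_k)^\top$. Then $W_k=T_kW_{k-1}+f_k(t/2,1)^\top$, where
$$T_k=\begin{pmatrix}\cos2\phi&\sin2\phi\\-\sin2\phi&\cos2\phi\end{pmatrix}\quad(1\le k\le J),\qquad T_k=\begin{pmatrix}1&t\\0&1\end{pmatrix}\quad(J<k\le N).$$
Every product of consecutive factors of $T=T_N\cdots T_1$ has norm at most $1+\ell t=O(1)$. We have $\det T=1$, and $\ell_0t\xi\ge2$ gives
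$$\operatorname{tr}T-2=2\sin^2\psi\,(\ell t\xi-2)\ge t\xi\sin^2\psi\ge h/100.$$
Hence $\|(I-T)^{-1}\|=O(1/h)$. Periodicity gives $(I-T)W_0=O(N\|f\|_\infty)$. Thus $W_k=O(h^{-2}\|f\|_\infty)$ and $\|\zeta\|_\infty=O(h^{-3}\|f\|_\infty)$. In particular $\mathcal H$ is invertible.

*Case II: $5/4\le h^2\le4$.* Take $J=2$, with $\ell=10$ for $h^2\in[5/4,2.1]$ and $\ell=40$ for $h^2\in[2.1,4]$. The values $Y_1=Y_2=(\ell+2)/(\ell h^2)\in[1/4,24/25]$ solve the equation.

If $\mathcal H\zeta=0$, summation over a period gives $\zeta_1=-\zeta_2$. As $\zeta$ is affine on $2\le k\le N+1$, the equation at $k=2$ reads $(h^2-2-2/(\ell+1))\zeta_2=0$. Our choice of $\ell$ forces $\zeta=0$. The bounds follow by compactness on each of the two intervals. □

**Theorem 3.2.** *There is an absolute constant $K_2$ such that, whenever Algorithm 3.1 has gap $g$ on $\mathcal S_\varrho$,*
$$g\le K_2(\varepsilon/\omega)^{3/4}.$$

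*Proof.* Let $K=K_2=25K_0^3$ and $\delta=\varepsilon/\omega$, and suppose that $g>K\delta^{3/4}$. Then $\delta<1$. Put $h^2=\omega/m_\varrho$, $\bar r=r_\varrho/\omega$ and $\tau=c_\varrho/\omega$. After division by $\omega$, the model with block $\varrho$ reads

$$h^{-2}\Delta x+\bar r\nabla x+\delta x+\bar q=y_+,\qquad y=\bar q-x+\mathcal Ex,\qquad \mathcal Ex=\delta x-\tau\nabla x, \tag{3.9}$$

where $\bar q$ is arbitrary. Lemma 2, applied to $F_\varrho$ and $G_\varrho$, gives
$$g^2\le\delta h^2,\qquad h\le2,\qquad0<\bar r\le2\delta/g,\qquad\tau>-\bar r.$$
Hence $\delta^{1/4}\le h/K$. Since also $\tau\le\delta/2$, we obtain

$$\bar r\le h/K,\qquad|\tau|\le h/K,\qquad\delta\le h^2/K. \tag{3.10}$$

Take $Y$ from Lemma 6, let $\bar q$ be the mean of $Y_+$, and put $X=\bar q-Y$. Then $h^{-2}\Delta X+\bar q=Y_+$ and $\|X\|_\infty\le2K_0/h$. A periodic sequence $x=X+\zeta$ solves (3.9), with $\chi y$ in place of $y_+$, exactly when
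$$\zeta=h^2\mathcal H^{-1}\mathcal F(X+\zeta),\qquad \mathcal Fx=-(\bar r+\tau\chi)\nabla x-\delta(1-\chi)x.$$

By (3.10), both $\|\mathcal Ex\|_\infty$ and $\|\mathcal Fx\|_\infty$ are at most $(2h\|\nabla x\|_\infty+h^2\|x\|_\infty)/K$. So both operators have norm at most $6h/K$, and both map $X$ to a sequence of norm at most $4hK_0/K$.

The equation for $\zeta$ is therefore a contraction with constant $6K_0/K\le1/2$, and its solution satisfies $\|\zeta\|_\infty\le8K_0^2/K$. Consequently
$$\|y-Y\|_\infty\le\|\zeta\|_\infty+\|\mathcal EX\|_\infty+\|\mathcal E\zeta\|_\infty\le24K_0^2/K<1/K_0.$$
Thus $y$ has the signs of $Y$, so $\chi y=y_+$ and $x$ is a periodic orbit of (3.9). It is not constant, because $y$ takes both signs. This contradicts Lemma 3. □

The next theorem shows that Theorem 3.1 is sharp for every small shift.

**Theorem 3.3.** *Let $0<\omega\le10^{-2}$. In Algorithm 3.1 take*

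$$\alpha=1,\qquad\beta=0,\qquad j=\omega_4=0,\qquad\omega_1=31,\qquad\theta=2-\sqrt\omega. \tag{3.11}$$

*Then (3.1) holds with $g=\frac1{17}\min\{\omega,\varepsilon/\sqrt\omega\}$ and $\Gamma=\Gamma(\varepsilon,\omega)$ for every symmetric $A$ with unit diagonal and spectrum in $[\varepsilon,2]$. In particular, these parameters have gap $g$ on $\mathcal S_\varrho$.*

*Proof.* Here $P=32I$, $C=0$, $0.9\le\sigma<1$ and $R=16\sqrt\omega I+\frac\sigma2(A+\omega I)$. Put
$$\eta=\sqrt\omega/4,\qquad\gamma=1-\eta\ge0.975,\qquad\nu=1-g.$$
Since $2g\le\eta$, we have $\gamma\le\nu^2$.

*Step 1: an inequality on the circle $|\lambda|=\nu$.* Fix $a\in[\varepsilon,2]$ and let $r=16\sqrt\omega+\sigma(a+\omega)/2$. Define
$$f_t(\lambda)=16(\lambda-1)^2+r(\lambda-1)+t\lambda,\qquad H_a(\lambda)=\Big(1-\frac\gamma\lambda\Big)\frac{f_a(\lambda)}{f_\omega(\lambda)}.$$
We claim that $\operatorname{Re}H_a(\lambda)>0$ for $|\lambda|=\nu$.

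The zeros of $f_\omega$ are $\lambda_i=1-\delta_i$, where
$$\delta_1\delta_2=\eta^2,\qquad\delta_1+\delta_2=4\eta+\frac{\sigma(a+\omega)}{32}+\frac\omega{16}\le\frac16.$$
They are real, and they can be ordered so that

$$\frac{3\omega}8\le\delta_1\le\eta,\qquad3\eta+\frac{\sigma(a+\omega)}{32}\le\delta_2\le\frac16. \tag{3.12}$$

In particular $5/6\le\lambda_2<\lambda_1<\nu$. With $\kappa=(a-\omega)/16$, partial fractions give
$$H_a(\lambda)=1-\frac\gamma\lambda+\kappa\Big(\frac{1-\vartheta}{\lambda-\lambda_1}+\frac{\vartheta}{\lambda-\lambda_2}\Big),\qquad\vartheta=\frac{\delta_2}{\delta_2+\eta}\in\Big[\frac34,1\Big].$$

If $a\le\omega$, then $\kappa\le0$, so $\operatorname{Re}H_a(\lambda)\ge H_a(\nu)$. In this case $g(r+a)\le17g\sqrt\omega\le\varepsilon\le a$. Hence $f_a(\nu)=16g^2+a-g(r+a)>0$, and $H_a(\nu)>0$.

If $a>\omega$, put $d=\nu-\lambda_2$ and $\xi=\nu-\operatorname{Re}\lambda\ge0$. By (3.12), $0.45\kappa\le d\le1/6$. We have
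$$\operatorname{Re}\Big(1-\frac\gamma\lambda\Big)>\gamma\xi,\qquad|\lambda-\lambda_2|^2=d^2+2\lambda_2\xi\le d^2+2\xi,$$
and
$$\operatorname{Re}\frac1{\lambda-\lambda_i}=\frac1{2\lambda_i}\Big(\frac{\nu^2-\lambda_i^2}{|\lambda-\lambda_i|^2}-1\Big)\ge\frac{\nu-\lambda_i}{|\lambda-\lambda_i|^2}-\frac35.$$
Set $S=d+2\xi/d$. Since $\gamma\xi/\kappa\ge2\xi/(5d)=(S-d)/5$, these inequalities yield
$$\frac{\operatorname{Re}H_a(\lambda)}\kappa>\frac{S-d}5+\frac3{4S}-\frac35\ge\sqrt{\frac35}-\frac1{30}-\frac35>0.$$
This proves the claim. By compactness, $\operatorname{Re}H_a(\lambda)\ge c(\varepsilon,\omega)>0$ for all $a\in[\varepsilon,2]$ and $|\lambda|=\nu$.

*Step 2: an inequality from complementarity.* Put $x^k=z^k-z^*$ for $k\ge0$ and $x^k=0$ for $k<0$. Let $E=\|x^0\|+\|x^1\|$. For every integer $k$ define

$$u^k=16\Delta x^k+R\nabla x^k+\omega x^k,\qquad w^k=u^k+(A-\omega I)x^k. \tag{3.13}$$

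Let $y^*=(A-\omega I)z^*+q$. For $k\ge1$, (3.2) gives $w^k=y^k_+-y^*_+$ and $u^k=y^k_--y^*_-$. Put $\varphi_k=\langle y^*_-,y^k_+\rangle\ge0$. For $k\ge2$,
$$\langle u^k,w^k-\gamma w^{k-1}\rangle=\langle y^k_--y^*_-,\ y^k_+-\gamma y^{k-1}_+-\eta y^*_+\rangle\le\gamma\varphi_{k-1}-\varphi_k\le\nu^2\varphi_{k-1}-\varphi_k.$$
The vectors $u^k,w^k$ vanish for $k\le-2$ and are $O(E)$ for $-1\le k\le1$. Also $\varphi_1\le\|y^1-y^*\|^2=O(E^2)$. Telescoping gives, for every $N\ge2$,

$$\sum_{k\le N}\nu^{-2k}\langle u^k,w^k-\gamma w^{k-1}\rangle\le\Gamma_0E^2, \tag{3.14}$$

with an absolute constant $\Gamma_0$.

*Step 3: combining the two inequalities.* Diagonalize $A$ orthogonally. In a coordinate with eigenvalue $a$, (3.13) maps $u$ causally to $w^k-\gamma w^{k-1}$. The transfer function is $H_a$, whose poles lie in $|\lambda|<\nu$.

Replace $u^k$ by zero for $k>N$ and continue $x,w$ by (3.13). This changes no term of (3.14). Parseval's identity on $|\lambda|=\nu$ and Step 1 then show that the left side of (3.14) is at least
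$$c(\varepsilon,\omega)\sum_{k\le N}\nu^{-2k}\|u^k\|^2.$$
Hence $\|u^k\|\le(\Gamma_0/c)^{1/2}\nu^kE$ for all $k$. Solving (3.13) for $x$ and using (3.12), we get
$$\|x^{k+1}\|\le\frac1{16}\sum_{i\ge0}(i+1)\Big(1-\frac{3\omega}8\Big)^i\|u^{k-i}\|.$$
Since $1-3\omega/8<\nu$, this proves (3.1). □

The three theorems combine into the main result.

**Theorem 3.4.** *For Algorithm 3.1 on $\mathcal S_\varrho$, with gaps as in Definition 3.1 and $\varepsilon=1-\varrho$, the following statements hold.*

(i) *There is an absolute constant $K$ such that no choice of parameters has a gap larger than $K\varepsilon^{2/3}$.*

(ii) *If $\varepsilon\le10^{-3}$, the parameters (3.11) with $\omega=\varepsilon^{2/3}$, and hence $\theta=2-\varepsilon^{1/3}$, have gap $\varepsilon^{2/3}/17$.*

(iii) *Suppose that $\varepsilon\to0$ and that the parameters have gaps at least $c\,\varepsilon^{2/3}$ for a fixed $c>0$. Then $\omega=\Theta(\varepsilon^{2/3})$, $\theta\to2$, and eventually $N_2=\Omega_4=0$.*

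*Proof.* For (i), we may assume $\varepsilon\le\eta_0$, since $g<1$. If $\omega\le\eta_0$, Theorem 3.1 gives
$$g\le K_1\omega^{1/3}(\varepsilon/\sqrt\omega)^{2/3}=K_1\varepsilon^{2/3}.$$
If $\omega>\eta_0$, Theorem 3.2 gives $g\le K_2\eta_0^{-3/4}\varepsilon^{3/4}$.

Statement (ii) is a case of Theorem 3.3.

For (iii), Theorem 3.2 forces $\omega\to0$. Theorem 3.1 then gives $(c/K_1)\varepsilon^{2/3}\le\omega\le(K_1/c)^2\varepsilon^{2/3}$, and Lemma 5 gives the rest. □

**Remark 3.1.** The lower bounds use only banded symmetric $M$-matrices. If $\beta=j=0$, they do not need uniformity in the order. In that case the model with block $B$ is the iteration for $\left(\begin{smallmatrix}I&-B\\-B&I\end{smallmatrix}\right)$, restricted to vectors with two equal halves. Matrices of order at most four then suffice, and $\Gamma$ may depend on $A$ and $q$.

## 4. Examples

The first example treats the parameters tested in [9]. The second shows that Theorem 3.4(i) needs a restriction on the second splitting. As before, $D=I$.

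**Example 4.1.** The experiments of [9] use $\alpha=\beta=\omega_1=\omega=1$ and $j=0$, and vary only $\theta$. By (3.3),
$$m_\mu=1-\mu/4,\qquad r_\mu=1-\theta\mu/4.$$
If this method has gap $g$, the last inequality of Lemma 2, applied to $F_{-\varrho}$, gives $\theta\varrho<2$. Thus $r_\varrho>1/2$, and (3.4) gives $g<4\varepsilon$. Tuning $\theta$ alone therefore cannot improve the exponent $1$ on $\mathcal S_\varrho$.

**Example 4.2.** In Algorithm 1.1 take $M_1=I$, $\Omega_1=3I$, $\Omega=2I$, $N_2=(\theta-1)A$ and $\Omega_4=(\theta-1)\Omega$, with $\theta\ge1$. Then (1.2) becomes
$$z^{k+1}=\big(\hat z^k-\tfrac12(A\hat z^k+q)\big)_+,\qquad\hat z^k=\theta z^k+(1-\theta)z^{k-1}.$$
This is Nesterov's projected gradient method. For $\theta=2/(1+\sqrt{\varepsilon/2})$, its error is known to be $O((1-\sqrt{\varepsilon/2})^{k/2})$ [11, Section 10.7.7]. It applies the same extrapolation inside and outside the modulus, and it does not belong to Algorithm 3.1.

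## 5. Conclusions

We have determined the optimal order of the uniform convergence factor of Algorithm 3.1 on symmetric $H_+$-matrices. The factor is $1-\Theta((1-\varrho)^{2/3})$. The Jacobi splitting attains this order, and no AOR parameters improve it. Every choice of optimal order has a shift of order $(1-\varrho)^{2/3}$ and a relaxation parameter tending to $2$.

The result is asymptotic and concerns the worst case. We have not optimized the constants, and we make no claim about running times for moderate $\varrho$. The best constant, parameter matrices not proportional to $D$, and nonsymmetric matrices are not treated here.
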